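# Worst-Case Rates of Nested Alternating Minimization for Tikhonov-Regularized Structured Total Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Alternating Minimization is known to converge globally on Tikhonov-regularized structured total least squares problems. We ask which rate can be added to this guarantee. Consider $d$ unknowns, $p\le d$ structure parameters, and inner solvers that reduce the optimality gap of the sub-problem by a fixed factor. We prove that the distance to the limit after $k$ outer iterations is $O(k^{-1/(\mu-2)})$ with $\mu\le(23d/p)^p$. We then construct instances with a single critical point on which, from an open set of starting points, this distance is $\Theta(k^{-1/(\mu-2)})$ with $\mu\ge2(d/p)^p$, however many inner iterations are performed. For the purely bilinear model with $p\geq 2$, we obtain the same lower bound at a global minimizer, with $(d-1,p-1)$ in place of $(d,p)$. Finally, we consider periodic deblurring with symmetric $5\times5$ kernels and fixed regularization weights. Here the choice of the real $N\times N$ data alone can produce a local minimizer with $\mu\ge N^{1/2-o(1)}$. Hence no polynomial rate for the iterates holds at all image sizes.

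## 1 Introduction

Gur, Sabach and Shtern [10] introduced Nested Alternating Minimization (NAM), in which one block of variables is minimized exactly and the others are updated by inner iterations. They proved global convergence to critical points, and later treated non-smooth sub-problems [11]. The application in [10] is the Regularized Structured Total Least Squares (RSTLS) problem with a Tikhonov regularizer:

$$\min_{z\in\mathbb R^d,\ u\in\mathbb R^p}\Big\{F(z,u)\equiv\lambda\|z\|^2+\rho\|u\|^2+\|A(u)z-b\|^2\Big\},\qquad A(u)=A_0+\sum_{i=1}^pu_iA_i. \tag{1}$$

Here $\lambda,\rho>0$, $A_i\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. The formulation with a nominal matrix $A_0$ comes from [4], and Problem (27) of [10] is the case $A_0=0$. Typically $d$ is large and $p$ is small. The deblurring experiments of [10] have $d=256^2$ and $p=6$.

Problem (1) looks very favorable for NAM, since $F$ is coercive and both sub-problems are uniformly strongly convex quadratics. The convergence theorem of [10] comes without a rate, and one might hope to add a good one in this case. In this paper we show how weak any such rate has to be.

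### 1.1 Rates of Convergence and the Łojasiewicz Order

Write $x=(z,u)$. The *order* of a critical point $x^*$ is the infimum of the numbers $\mu\ge2$ for which

$$|F(x)-F(x^*)|^{1-1/\mu}\le C\|\nabla F(x)\| \tag{2}$$

holds near $x^*$ for some $C$. Thus $1-1/\mu$ is the Kurdyka–Łojasiewicz exponent. For descent methods, (2) gives linear convergence if $\mu=2$, and the rate $k^{-1/(\mu-2)}$ otherwise [2, 5, 6]. The order has been computed for many structured models [15], recently including matrix factorization problems [9, 13]. We know of no corresponding result for Problem (1).

Since $F$ is quartic, the theorem of D'Acunto and Kurdyka [7] gives $\mu\le4\cdot9^{d+p-1}$. At strict local minima, the theorem of Gwoździewicz [12] gives $\mu\le 3^{d+p}+1$. After eliminating $z$, the estimates for Nash functions in [17] give a bound that is polynomial in $d$ for fixed $p$. In the other direction, polynomials of very large order are classically built from chains of monomial equations (see Kollár [14]). These examples do not directly apply to (1), where the term $\lambda\|z\|^2+\rho\|u\|^2$ is compulsory and the remainder must be a sum of squares of a prescribed kind.

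Let $\mu(d,p)$ be the supremum of the orders of all critical points of all instances of (1), with $n$ arbitrary. We prove that, for all $d\ge p\ge1$,

$$2\big(\lfloor d/p\rfloor+1\big)^p\ \le\ \mu(d,p)\ \le\ (23\,d/p)^p. \tag{3}$$

In particular, $\mu(d,p)=\Theta(d^p)$ for fixed $p$. Section 2 relates the order to the rate of NAM, and Section 3 proves the upper bound.

### 1.2 Slow Instances of the RSTLS Problem

Our main contribution consists of three constructions. On each of them, NAM converges at exactly the rate $k^{-1/(\mu-2)}$ from an open set of starting points.

In Section 4 we first prove the lower bound in (3), using an instance with only one critical point. We then treat the model $A_0=0$ of [10]. For $d\ge p\ge2$ we obtain a global minimizer of order at least $2(\lfloor (d-1)/(p-1)\rfloor+1)^{p-1}$. For $d=256^2$ and $p=6$, this number exceeds $10^{20}$.

These two constructions choose the matrices $A_i$ freely. In Section 5 the matrices are periodic convolutions with a fixed basis of symmetric kernels, the weights $\lambda,\rho$ are prescribed, and only $b$ is chosen. For $N\times N$ images with $N$ large, we obtain local minimizers of order at least $c\sqrt N/(\log N)^{3/2}$.

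All rates in this paper are asymptotic, with constants that depend on the instance and the starting point. The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp g$ when $cg\le f\le Cg$.

## 2 From the Order to the Rate of NAM

Put $\varphi(u)=\min_zF(z,u)$. The following notion lets us treat all inner solvers at once.

**Definition 1.** [Nested sequence]. Let $q\in[0,1)$. A sequence $x^k=(z^k,u^k)$ is *$q$-nested* if, for all $k\ge0$,

$$F(z^{k+1},u^k)-\varphi(u^k)\le q\big(F(z^k,u^k)-\varphi(u^k)\big),\qquad u^{k+1}=\operatorname*{argmin}_uF(z^{k+1},u).$$

**Remark 1.** The definition covers the following methods.

(a) Exact alternating minimization is $0$-nested.

(b) A Nested Friendly Algorithm [10, Definition 5] leaves a gap of at most $\frac12c_k^2\|z^k-\bar z\|^2$, where $\bar z$ solves the sub-problem and $c_k\to0$. By strong convexity, it multiplies the gap by at most $c_k^2/(2\lambda)$. So a tail of the sequence is $\frac12$-nested. The whole sequence is $q$-nested if $c_k^2\le2\lambda q$ for all $k$.

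(c) NAM-AG [10, Algorithm 4] applies $j_k\ge1$ accelerated gradient steps to $f=F(\cdot,u^k)$. With $L=2\lambda+2\|A(u^k)\|^2$ and $w^0=v^0=z^k$, these steps are

$$v^{j+1}=w^j-\nabla f(w^j)/L,\qquad w^j=v^j+\beta_j(v^j-v^{j-1}),$$

where $\beta_1=0$ and $0\le\beta_j\le1$. The standard inequality for a gradient step [3, Theorem 10.16] gives

$$f(v^{j+1})+\tfrac L2\|v^{j+1}-v^j\|^2\le f(v^j)+\tfrac L2\beta_j^2\|v^j-v^{j-1}\|^2.$$

Hence $f(v^j)\le f(v^1)$ for all $j\ge1$, and the gap is multiplied by at most $1-2\lambda/L$. Since $L$ is bounded on level sets, NAM-AG is $q$-nested for every schedule $\{j_k\}$, with $q$ depending only on $F$ and an upper bound on $F(x^0)$. The SPA method of [4] is, for Problem (1), the case $j_k\equiv1$.

**Lemma 1.** *Every $q$-nested sequence satisfies*

$$F(x^k)-F(x^{k+1})\ge c\|\nabla F(x^k)\|^2,\qquad\|x^{k+1}-x^k\|\le C\|\nabla F(x^k)\|, \tag{4}$$

*where $c,C$ depend only on $F$, $q$ and an upper bound on $F(x^0)$.*

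*Proof.* Let $\sigma=2\min\{\lambda,\rho\}$. All points below lie in a compact level set, on which $\nabla F$ is $L$-Lipschitz for some $L$. Let $\bar z$ minimize $F(\cdot,u^k)$, and put $\delta=F(x^k)-\varphi(u^k)$. By strong convexity, both $z^k$ and $z^{k+1}$ lie within $\sqrt{2\delta/\sigma}$ of $\bar z$. Therefore

$$\|z^{k+1}-z^k\|\le2\sqrt{2\delta/\sigma},\qquad\sqrt{2\sigma\delta}\le\|\nabla_zF(x^k)\|\le L\sqrt{2\delta/\sigma}.$$

The vector $g=\nabla_uF(z^{k+1},u^k)$ satisfies

$$\sigma\|u^{k+1}-u^k\|\le\|g\|\le L\|u^{k+1}-u^k\|,\qquad\|g-\nabla_uF(x^k)\|\le L\|z^{k+1}-z^k\|.$$

It follows that $\|\nabla F(x^k)\|\asymp\sqrt\delta+\|u^{k+1}-u^k\|$, which gives the second inequality. The first follows because $F$ decreases by at least $(1-q)\delta+\frac\sigma2\|u^{k+1}-u^k\|^2$. □

All our examples have the following local form.

**Definition 2.** [Flat minimum]. Let $\mu\ge4$ be even. A point $x^*$ is a *flat minimum of order $\mu$* of an analytic function $F$ if

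$$F=F(x^*)+s^\mu+\|w\|^2$$

in some analytic coordinates $(s,w)$ centered at $x^*$, where $s$ is a scalar.

Near such a point $\|\nabla F\|\asymp|s|^{\mu-1}+\|w\|$. Thus (2) holds with this $\mu$ and with no smaller one.

**Lemma 2.** *Let $(t,r)$ be analytic coordinates centered at $x^*$, with $t$ scalar, and let $\mu\geq4$ be even. Each of the following conditions implies that $x^*$ is a flat minimum of order $\mu$.*

(i) *$\nabla_rF(x^*)=0$, $\nabla_r^2F(x^*)\succ0$, and the local partial minimum $\psi(t)=\min_rF$ equals $F(x^*)+at^\mu+O(|t|^{\mu+1})$ with $a>0$.*

(ii) *$F-F(x^*)\asymp t^\mu+\|r\|^2$ near $x^*$.*

*Proof.* Under (i), the Morse lemma with a parameter gives analytic coordinates $(t,w)$ in which $F=\psi(t)+\|w\|^2$. Take $s=t\,((\psi(t)-\psi(0))/t^\mu)^{1/\mu}$. Condition (ii) implies (i). □

Part (i) of the next result is the classical argument of [1, 2]. Part (ii) shows that no amount of inner work improves on it.

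**Proposition 1.** *Fix $q\in[0,1)$.*

(i) *Suppose that (2) holds with the same $\mu>2$ at every critical point. Then every $q$-nested sequence converges to a critical point $x^*$, and $\|x^k-x^*\|=O(k^{-1/(\mu-2)})$.*

(ii) *Let $x^*$ be a flat minimum of order $\mu$. Every neighborhood of $x^*$ contains a non-empty open set $\Omega$ such that all $q$-nested sequences starting in $\Omega$ satisfy*

$$\|x^k-x^*\|=\Theta\big(k^{-1/(\mu-2)}\big),\qquad F(x^k)-F(x^*)=\Theta\big(k^{-\mu/(\mu-2)}\big). \tag{5}$$

*Proof.* (i) By (4), the limit points form a compact set of critical points, on which $F$ has a constant value $F^*$. Put $\Delta_k=F(x^k)-F^*$. If some $\Delta_k$ vanishes, then the sequence is eventually constant. Otherwise, compactness gives $\Delta_k^{1-1/\mu}\le C\|\nabla F(x^k)\|$ for large $k$. Hence $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2-2/\mu}$, and so $\Delta_k=O(k^{-\mu/(\mu-2)})$. By concavity and (4),

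$$\Delta_k^{1/\mu}-\Delta_{k+1}^{1/\mu}\ge\tfrac1\mu\Delta_k^{1/\mu-1}(\Delta_k-\Delta_{k+1})\ge c\|x^{k+1}-x^k\|.$$

Summation gives convergence and $\|x^k-x^*\|\le C\Delta_k^{1/\mu}$.

(ii) Consider one step $(s,w)\mapsto(s_+,w_+)$ from a point close to $x^*$. By (4), the step stays in the coordinate chart, and there are $c_1\in(0,1)$ and $C_1>0$ such that

$$|s_+-s|\le C_1\big(|s|^{\mu-1}+\|w\|\big),\qquad s_+^\mu+\|w_+\|^2\le s^\mu+(1-c_1)\|w\|^2.$$

Choose $K$ so large that $(1-c_1)K^2+2\mu C_1(K+1)\le(1-c_1/2)K^2$. For small $\eta>0$, let

$$\Omega=\{s>0,\ \ \|w\|<Ks^{\mu-1},\ \ s^\mu+\|w\|^2<\eta\}.$$

On $\Omega$ we have $|s_+-s|\le C_1(K+1)s^{\mu-1}$, so $s_+/s\to1$ uniformly as $\eta\to0$. For $\eta$ small enough, it follows that $|s_+^\mu-s^\mu|\le2\mu C_1(K+1)s^{2\mu-2}$ and

$$\|w_+\|^2\le(1-c_1/2)K^2s^{2\mu-2}<K^2s_+^{2\mu-2}.$$

Thus $\Omega$ is invariant. From $s_{k+1}\ge s_k-Cs_k^{\mu-1}$ we obtain $s_{k+1}^{2-\mu}\le s_k^{2-\mu}+C$, and hence $s_k\ge ck^{-1/(\mu-2)}$. This gives both lower bounds in (5). The upper bounds follow as in (i), since (2) holds throughout $\Omega$. □

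## 3 An Upper Bound on the Order

Define

$$B=B(d,p)=\sum_{i\ge0}4^i\binom di\binom pi.$$

This is the coefficient of $\alpha^d\beta^p$ in $(\alpha+2\beta)^d(2\alpha+\beta)^p$. We use the following case of the multihomogeneous Bézout theorem [16]: a system on $\mathbb C^d\times\mathbb C^p$ consisting of $d$ equations of bidegree at most $(1,2)$ and $p$ equations of bidegree at most $(2,1)$ has at most $B$ isolated solutions.

Reading Łojasiewicz exponents from a normalized blow-up is due to Lejeune-Jalabert and Teissier (see [18]). Bounding the resulting multiplicities by a degree is an idea used by Ein and Lazarsfeld [8]. We adapt these tools to the two-block structure.

**Theorem 1.** [Upper bound]. *At every critical point of every instance of Problem (1), inequality (2) holds with $\mu=B+1$. Consequently, every $q$-nested sequence converges at the rate $O(k^{-1/(B-1)})$. If $d\ge p$, then $B+1\le(23d/p)^p$.*

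*Proof.* Let $m=d+p$. Subtract a constant so that $F(x^*)=0$, and regard $F$ as a polynomial on $\mathbb C^m$. Let $X$ be the normalization of the closure of

$$\{(x,[\nabla F(x)]):\nabla F(x)\ne0\}\subset\mathbb C^m\times\mathbb P^{m-1},$$

and let $\pi:X\to\mathbb C^m$ and $\gamma:X\to\mathbb P^{m-1}$ be the induced maps. The map $(\pi,\gamma)$ is finite. The map $\pi$ is proper and surjective, and it is an isomorphism over $\{\nabla F\ne0\}$.

Locally on $X$ we have $\nabla F\circ\pi=g\,v$, where $g$ is a regular function and $v$ is a nowhere vanishing vector with $[v]=\gamma$. Hence $\pi^{-1}(\{\nabla F=0\})$ is a finite union of prime divisors. Fix one of them, $E$, that meets $\pi^{-1}(x^*)$. Let $a$ be the order of vanishing of $g$ along $E$.

Since $X$ is normal, near a general point of $E$ there are holomorphic coordinates $(\tau,y)\in\mathbb C\times\mathbb C^{m-1}$ in which $E=\{\tau=0\}$ and, after rescaling $v$,

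$$\nabla F\circ\pi=\tau^av(\tau,y),\qquad v(0,0)\ne0.$$

Since $(\pi,\gamma)$ is finite, we may also assume that $y\mapsto(\pi,\gamma)(0,y)$ is an immersion at $0$.

*Step 1: $F\circ\pi$ vanishes along $E$ to order at least $a+1$.* We have $d(F\circ\pi)=\tau^av^Td\pi$. Thus $F\circ\pi$ is constant on $E$, and the constant is $F(x^*)=0$. Integrating in $\tau$ proves the claim.

*Step 2: $a\le B$.* For an $m\times m$ matrix $T$, put $\ell(x)=v(0,0)+T(x-\pi(0,0))$. In an affine chart of $\mathbb P^{m-1}$, consider the $m-1$ equations

$$\gamma(\tau,y)=[\ell(\pi(\tau,y))]. \tag{6}$$

They hold at the origin, where their Jacobian in $y$ is $\partial_y\gamma-T'\partial_y\pi$. As $T$ varies, $T'$ ranges over all linear maps $\mathbb C^m\to\mathbb C^{m-1}$. The map $\partial_y\gamma$ is injective on $\ker\partial_y\pi$, so some invertible map agrees with it on that kernel. The difference of these two maps factors through $\partial_y\pi$. We can therefore choose $T$ so that the Jacobian is invertible.

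The solutions of (6) near the origin then form a curve $y=y(\tau)$. Along this curve, $\nabla F\circ\pi=\tau^ae(\tau)\,\ell\circ\pi$ with $e(0)=1$. For small $\varepsilon\ne0$, the equation $\tau^ae(\tau)=\varepsilon$ has $a$ distinct small non-zero roots. They give $a$ distinct solutions of

$$\nabla F(x)=\varepsilon\,\ell(x). \tag{7}$$

These solutions are isolated, since $\pi$ is an isomorphism near them and every nearby solution satisfies (6). The polynomial $F$ has bidegree at most $(2,2)$ and $\ell$ is affine. So the Bézout theorem applies to (7), and $a\le B$.

*Step 3.* We now have $(a+1)B\ge a(B+1)$. Hence, near each point of $\pi^{-1}(x^*)$, the function $(F\circ\pi)^B/g^{B+1}$ has no pole along any divisor. By normality it is regular there. Since $\pi$ is proper and surjective, $|F|^B\le C\|\nabla F\|^{B+1}$ near $x^*$. This is (2) with $\mu=B+1$, and the rate follows from Proposition 1(i).

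Finally, for $d\ge p$ we have $B\le4^p\binom{d+p}p\le(8\mathrm e\,d/p)^p\le(23d/p)^p-1$. □

## 4 Examples of Slow Instances

We start from a chain of monomial equations in the spirit of [14], and show that its sum of squared residuals can be brought into the form (1). The main point is that products of the bilinear monomials satisfy quadratic identities, which can be used to create the Tikhonov terms.

Fix integers $m_1,\dots,m_p\ge1$ with sum $d$. Index $z\in\mathbb R^d$ as $z_{i,j}$, where $1\le i\le p$ and $1\le j\le m_i$. With an additional scalar $z_0$, we use the conventions

$$z_{i,0}=z_0,\qquad z_{i,m_i+1}=z_{i+1,1}\ \ (i<p),\qquad z_{p,m_p+1}=0.$$

Put $e_1=1$, $e_{i+1}=(m_i+1)e_i$ and $M=e_{p+1}=\prod_i(m_i+1)$. The objective will be very flat along the curve

$$z_0=1,\qquad u_i=t^{e_i},\qquad z_{i,j}=t^{je_i}\quad(1\le j\le m_i). \tag{8}$$

We repeatedly use Finsler's lemma: if a quadratic form $Q$ is positive semidefinite and a form $H$ is positive definite on $\ker Q$, then $KQ+H$ is positive definite for all large $K$.

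**Lemma 3.** *There are $\tau_1,\dots,\tau_p>0$ such that the quadratic form*

$$\Gamma(z_0,z)=\sum_{i=1}^p\tau_i\sum_{j=1}^{m_i}\big(z_{i,j}^2-z_{i,j-1}z_{i,j+1}\big)$$

*is positive definite on $\{z_0=0\}$. Along the curve (8), $\Gamma=O(|t|^M)$ as $t\to0$.*

*Proof.* Let $z_0=0$, and denote the $i$-th inner sum by $\Gamma_i$. Suppose that all blocks of $z$ after the $i$-th vanish. Extending $z_{i,1},\dots,z_{i,m_i}$ by zeros, we have

$$\Gamma_i=\tfrac12\sum_{j\in\mathbb Z}(z_{i,j+1}-z_{i,j-1})^2,$$

which is positive unless the $i$-th block vanishes. By Finsler's lemma we can choose $\tau_1,\tau_2,\dots$ successively so that $\sum_{l\le i}\tau_l\Gamma_l$ is positive definite on the first $i$ blocks.

Along (8), all terms of $\Gamma$ vanish except the last, which equals $\tau_pt^{2m_pe_p}$. Since $2m_pe_p\ge M$, the second claim follows. □

### 4.1 Instances with a Nominal Matrix

**Theorem 2.** [Lower bound]. *For any $\lambda,\rho>0$, there is an instance of Problem (1) with $n=2d$ whose only critical point is a flat minimum of order $2M$. In particular, (3) holds.*

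*Proof.* Set $z_0=1$ and

$$P(z,u)=\sum_{i=1}^p\sum_{j=0}^{m_i}(z_{i,j+1}-u_iz_{i,j})^2.$$

*Representation in the form (1).* With $y_{i,j}=u_iz_{i,j}$ for $1\le j\le m_i$, we have

$$P=\|u\|^2-2\sum_iy_{i,1}+Q(z,y),\qquad Q(z,y)=\sum_i\Big(z_{i,1}^2+\sum_{j=1}^{m_i}(z_{i,j+1}-y_{i,j})^2\Big).$$

Regard $(z,y)\in\mathbb R^{2d}$ as independent variables, and define

$$H(z,y)=\sum_i\tau_i\sum_{j=2}^{m_i}(z_{i,j}y_{i,j-1}-z_{i,j-1}y_{i,j}).$$

The form $H$ vanishes under the substitution $y_{i,j}=u_iz_{i,j}$. On $\ker Q$ we have $z_{i,1}=0$ and $y_{i,j}=z_{i,j+1}$, so $H=\Gamma(0,z)$ there. By Lemma 3 and Finsler's lemma, $Q+\epsilon H-\lambda'\|z\|^2$ is positive definite for some $\epsilon,\lambda'>0$. Completing the square gives a $2d\times2d$ matrix $J$ and a vector $b$ with

$$Q+\epsilon H-\lambda'\|z\|^2-2\sum_iy_{i,1}=\|J(z,y)-b\|^2-\|b\|^2.$$

After the substitution, $J(z,y)$ has the form $A(u)z$. Thus $P+\|b\|^2$ is an instance of (1) with weights $\lambda'$ and $1$. Rescaling $z$ and $u$ gives any prescribed weights.

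*The order.* Let $r$ collect all residuals of $P$ except the last one, $-u_pz_{p,m_p}$, and let $t=u_1$. The variables can be recovered from $(t,r)$ one at a time, so $(t,r)$ is a polynomial coordinate system. The set $\{r=0\}$ is the curve (8), on which the last residual equals $-t^M$. Hence $P$ vanishes only at the origin, and near the origin

$$P=\|r\|^2+\big(t^M+O(\|r\|)\big)^2\asymp\|r\|^2+t^{2M}.$$

By Lemma 2, the origin is a flat minimum of order $2M$.

*Uniqueness.* Give $u_i$ the weight $e_i$ and $z_{i,j}$ the weight $je_i$. Each residual is weighted homogeneous of positive degree. By Euler's identity, the derivative of $P$ along the weighted Euler field is a positive combination of the squared residuals. So $\nabla P=0$ implies $P=0$.

Choosing all $m_i\ge\lfloor d/p\rfloor$ gives the lower bound in (3), and Theorem 1 gives the upper bound. □

### 4.2 Instances without a Nominal Matrix

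When $A_0=0$, the data term is invariant under $(z,u)\mapsto(\alpha z,u/\alpha)$. The two Tikhonov terms are therefore equal at every critical point. To preserve flatness, we make them agree to order $M$ along the curve (8). The second part of Lemma 3 allows this.

**Theorem 3.** [Lower bound for the bilinear model]. *For any $\lambda,\rho>0$, there is an instance of Problem (1) with $A_0=0$, with $d+1$ unknowns and $p+1$ parameters, that has exactly two global minimizers $\pm x^*$. Both are flat minima of order $2M$.*

*Proof.* The variables are now $(z_0,z)$ and $(u_0,u)$. Let

$$\bar P=(u_0z_0-1)^2+\sum_{i=1}^p\sum_{j=0}^{m_i}(u_0z_{i,j+1}-u_iz_{i,j})^2.$$

For $\kappa>0$, define

$$Z=\kappa z_0^2+\Gamma(z_0,z)+\sum_iz_{i,1}^2,\qquad U=\kappa u_0^2+\|u\|^2,\qquad S=\kappa u_0z_0+\sum_iu_iz_{i,1}.$$

By Lemma 3 and Finsler's lemma, we can fix $\kappa$ so that $Z$ is positive definite. For a large constant $K$, put

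$$F_K=Z+U+R+K\bar P,\qquad R=-u_0^2Z-z_0^2U+2(u_0z_0-1)S.$$

*Representation in the form (1).* Let $v$ be the vector of the bilinear monomials

$$\xi_0=u_0z_0,\qquad\xi_{i,j}=u_0z_{i,j}\ \ (1\le j\le m_i),\qquad y_{i,j}=u_iz_{i,j}\ \ (0\le j\le m_i).$$

We use the same index conventions for $\xi$ as for $z$. Both $\bar P$ and $R$ are quadratic polynomials in $v$. The quadratic part of $\bar P$ is positive semidefinite, with kernel $\{\xi_0=0,\ y_{i,j}=\xi_{i,j+1}\}$. The form

$$\bar H=\sum_i\tau_i\sum_{j=1}^{m_i}(\xi_{i,j}y_{i,j-1}-\xi_{i,j-1}y_{i,j})$$

vanishes when the monomials are substituted, and it equals $\Gamma(0,\xi)$ on this kernel. Adding a small multiple of $\bar H$ therefore represents $\bar P$ as a strongly convex quadratic in $v$. In particular,

$$|R|\le C(1+\|v\|^2)\le C'(1+\bar P). \tag{9}$$

For large $K$, the function $R+K\bar P$ is also represented by a strongly convex quadratic in $v$. So it equals $\|Jv-b\|^2$ plus a constant. Linear changes of variables within each block turn $Z$ and $U$ into the prescribed Tikhonov terms. Thus, up to a constant, $F_K$ is an instance of (1) with $A_0=0$.

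*The order.* Let $x^*$ be the point $z_0=u_0=1$, $z=0$, $u=0$. Let $r$ collect all residuals of $\bar P$ except $-u_pz_{p,m_p}$, and put $t=u_1$ and $h=z_0-u_0$. The differentials of $(t,h,r)$ at $x^*$ form a basis, so these functions are local coordinates.

Consider a nearby point with $r=0$. It has $z_0=\alpha$ and $u_0=1/\alpha$ with $\alpha$ close to $1$. Dividing its first block by $\alpha$ and multiplying its second block by $\alpha$ gives the point of the curve (8) with parameter $\alpha t$ and $u_0=1$. Hence the last residual is $-(\alpha t)^M$ on $\{r=0\}$, and

$$\bar P\asymp\|r\|^2+t^{2M}\quad\text{near }x^*.$$

By Lemma 3, on $\{r=0\}$ we also have

$$Z=\alpha^2\big(S+O(|t|^M)\big),\qquad U=\alpha^{-2}S,\qquad h=\alpha-\alpha^{-1}. \tag{10}$$

The function $E=Z+U+R$ does not depend on $K$, and

$$E=-Sh^2+(1-u_0^2)(Z-S)+(1-z_0^2)(U-S).$$

Substituting (10) gives $E=Sh^2+O(|h||t|^M)$ on $\{r=0\}$. Put $\nu=|h|+\|r\|+|t|^M$. Each of the four factors in parentheses is $O(\nu)$. Each of them, and also $S$, changes by $O(\|r\|)$ when $r$ is replaced by $0$. Therefore

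$$E=Sh^2+O\big((\|r\|+|t|^M)\,\nu\big).$$

Since $S(x^*)=\kappa$, there is a neighborhood $V$ of $x^*$, independent of $K$, on which

$$\tfrac\kappa4h^2-C(\|r\|^2+t^{2M})\le E\le C\nu^2.$$

For large $K$ we conclude that $F_K=E+K\bar P\asymp h^2+\|r\|^2+t^{2M}$ on $V$. By Lemma 2, $x^*$ is a flat minimum of order $2M$. So is $-x^*$, because $F_K$ is even.

*Global optimality.* Let $x_K$ be any global minimizer of $F_K$. From $F_K(x_K)\le F_K(x^*)=0$ and (9), we obtain $Z+U+(K-C')\bar P\le C'$ at $x_K$. Thus, as $K\to\infty$, the points $x_K$ stay bounded and $\bar P(x_K)\to0$. Every limit point has $z=0$, $u=0$ and $u_0z_0=1$.

Optimality with respect to the scaling of the two blocks gives $Z=U$ at $x_K$. So the only possible limit points are $\pm x^*$. For large $K$ it follows that $x_K\in V\cup(-V)$, and hence $x_K=\pm x^*$. □

## 5 Slow Convergence in Image Deblurring

### 5.1 Problem Description

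Fix an integer $\ell\ge1$. Let $\mathcal K_\ell$ be the space of real $(2\ell+1)\times(2\ell+1)$ kernels that are invariant under the symmetries of the square, and fix any basis of $\mathcal K_\ell$. The *deblurring model of size $N$* is Problem (1) with $n=d=N^2$ and $A_0=0$, where $A_1,\dots,A_p$ are the periodic convolutions of $N\times N$ images with the basis kernels.

The experiments in [10] use periodic boundary conditions, a $5\times5$ Gaussian kernel and six structure matrices. This corresponds to $\ell=2$, for which $p=\dim\mathcal K_2=6$.

**Theorem 4.** [Lower bound for deblurring]. *Fix $\ell\ge1$, a basis of $\mathcal K_\ell$, and $\lambda,\rho>0$. There is a constant $C_0$ with the following property. For every even $\mu\ge4$ and every $N\ge C_0\mu^2(\log\mu)^3$, there is $b\in\mathbb R^{N\times N}$ for which the deblurring model of size $N$ has a flat minimum of order $\mu$.*

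The idea is to use kernels whose transfer function crosses zero steeply at some frequency. After $z$ is eliminated, the data term essentially measures the energy of $b$ at that frequency. Shaping the spectrum of $b$ then shapes the objective as a function of the position of the zero. A fixed point argument makes this control exact up to order $\mu$.

### 5.2 Reduction to a Sum over Frequencies

Let $\hat b$ be the unitary discrete Fourier transform of $b$, and let $a_u(\omega)\in\mathbb R$ be the eigenvalue of $A(u)$ at the frequency $\omega$. Then

$$\varphi(u)=\rho\|u\|^2+\sum_\omega\frac{\lambda|\hat b(\omega)|^2}{\lambda+a_u(\omega)^2}.$$

We have $a_u(\omega_1,0)=(Tu)(\cos\omega_1)$, where $T$ is a linear map into the polynomials of degree at most $\ell$. This map does not depend on $N$. It is onto, since the indicator kernels of the orbits of $(0,0)$ and $(j,0)$ give $1$ and $2+2\cos j\omega_1$. Let $u'$ be the orthogonal projection of $u$ onto $\ker T$. Then $\|u\|^2=\|u'\|^2+\mathcal Q(Tu)$ for a fixed positive definite quadratic form $\mathcal Q$.

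Call the points of $\frac\pi2+\frac{2\pi}N\mathbb Z$ *nodes*. Given $R\in(0,1)$, we let $\hat b$ be supported on the frequencies $\pm(\frac\pi2-\theta,0)$, where $\theta$ is a node in $(-R,R)$. The energy of a real image can be prescribed freely on each such pair of frequencies.

Write $Tu=(\sqrt\lambda/\varepsilon)\,g$, where $\varepsilon>0$. It follows that for any non-negative weights $W(\theta)$ there is a real $b$ such that

$$\varphi(u)=\rho\|u'\|^2+\frac{\rho\lambda}{\varepsilon^2}\,\Phi(g),\qquad\Phi(g)=\mathcal Q(g)+\frac2N\sum_{\text{nodes }|\theta|<R}\frac{\varepsilon\,W(\theta)}{\varepsilon^2+g(\sin\theta)^2}. \tag{11}$$

The difference $F(z,u)-\varphi(u)$ is a positive definite quadratic form in $z-z(u)$, where $z(u)$ is the analytic minimizer of $F(\cdot,u)$. By Lemma 2, it therefore suffices to give $\Phi$ a flat minimum of order $\mu$.

We next choose coordinates for $g$. For small real $t$, apply the Gram–Schmidt process for $\mathcal Q$ to the polynomials $(\zeta-\sin t)^\ell,\dots,(\zeta-\sin t)^1$ in the variable $\zeta$, in this order. Denote the results by $g_\ell^t,\dots,g_1^t$. They depend analytically on $t$. Put

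$$g=\sum_{j=1}^\ell y_jg_j^t,\qquad G(\theta)=g(\sin\theta).$$

Then

$$\mathcal Q(g)=\sum_jy_j^2,\qquad G(t)=0,\qquad G'(t)=\beta(t)\,y_1,$$

where $\beta$ is analytic and positive. Since $t$ is a simple zero of $G$, the pair $(t,y)$ is an analytic coordinate system for $g$ near $t=0$ and $y=y^*\equiv(1,0,\dots,0)$.

All these objects extend holomorphically. Put $\beta_0=\beta(0)$. Fix $r\in(0,\frac14]$ so small that they are holomorphic on a neighborhood of the set where $|\theta|\le2r$ and $(t,y)$ lies in

$$\mathcal D=\{(t,y)\in\mathbb C\times\mathbb C^\ell:\ |t|\le r,\ \|y-y^*\|\le r\}.$$

Decreasing $r$, we may assume that $\beta$ is holomorphic near $\{|\theta|\le2r\}$ and positive on $[-2r,2r]$, and that

$$|G'(\theta)-\beta_0|\le\beta_0/10\qquad\text{for }|\theta|\le2r\text{ and }(t,y)\in\mathcal D. \tag{12}$$

### 5.3 Choosing the Data

Set

$$\eta=\frac{c_0}{\log\mu},\qquad\varepsilon=\frac{\eta^2}\mu.$$

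We first choose $c_0\le1/10$ sufficiently small, and then $C_0$ sufficiently large. In this sub-section, the constants $c,C,C_1,C_2$ do not depend on $\mu$, $N$, $c_0$ or $C_0$.

Since $N\ge2\pi\mu/r$, we can choose $R\in[r(1+1/\mu),\,r(1+2/\mu)]$ so that both $R$ and $-R$ are at distance at least $1/N$ from all nodes. Indeed, in an interval of length $2\pi/N$, the excluded values of $R$ have measure at most $4/N$.

Let $\|\cdot\|_r$ be the supremum norm on the disc $\{|t|\le r\}$. Let $\mathcal B$ be the compact convex set of real polynomials $Q$ of degree at most $\mu$ with $\|Q\|_r\le\eta$. For $Q\in\mathcal B$ we use the weights

$$W(\theta)=\beta(\theta)\big(2+Q(\theta)\big).$$

On $\{|\theta|\le R\}$, Bernstein's inequalities for polynomials give $|Q|\le(R/r)^\mu\eta\le\mathrm e^2\eta<1$ and $|Q'|\le\mu/R$. Hence $W$ is positive at the nodes in (11). Moreover, $|W|\le C$ and $|W'|\le C\mu$ on this disc.

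**Lemma 4.** *For each $Q\in\mathcal B$ there is a function $E_Q$, holomorphic on $\mathcal D$ and real at real points, such that $|E_Q|\le C\eta^2$ on $\mathcal D$ and*

$$\Phi(t,y)=\sum_jy_j^2+\frac{2+Q(t)}{y_1}+E_Q(t,y)+t^{\mu+1}J_Q(t,y), \tag{13}$$

*where $J_Q$ is holomorphic for small $|t|$ and $\|y-y^*\|<r$. The map $Q\mapsto E_Q$ is affine.*

*Proof.* We use the contour integral representation of a trapezoidal sum (see [19]).

Let $(t,y)\in\mathcal D$. By (12), $G$ is injective on $\{|\theta|\le2r\}$, and

$$|G(\theta)-\beta_0(\theta-t)|\le\beta_0|\theta-t|/10. \tag{14}$$

By Rouché's theorem, the equations $G(\theta)=\pm i\varepsilon$ have unique solutions $\theta_\pm$ in this disc. They are holomorphic in $(t,y)$, and (14) gives

$$|\theta_\pm-t|\le2\varepsilon/\beta_0,\qquad\pm\operatorname{Im}(\theta_\pm-t)\ge0.9\,\varepsilon/\beta_0. \tag{15}$$

Since $\varepsilon\mu=\eta^2$ is small, both points lie inside the circle $|\theta|=R$. For the same reason, $|\varepsilon^2+G(\theta)^2|\ge c|\theta-t|^2$ on this circle.

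Define

$$f(\theta)=\frac{\varepsilon\,W(\theta)}{\varepsilon^2+G(\theta)^2},\qquad\chi(\theta)=\cot\frac{N(\theta-\pi/2)}2.$$

The function $\chi$ has a simple pole with residue $2/N$ at each node. By the choice of $R$, it is bounded by an absolute constant on $|\theta|=R$. It also satisfies

$$|\chi(\theta)\pm i|\le C\mathrm e^{-N|\operatorname{Im}\theta|}\qquad\text{when }\pm\operatorname{Im}\theta\ge1/N. \tag{16}$$

The residue of $f$ at $\theta_\pm$ is $W(\theta_\pm)/(\pm2iG'(\theta_\pm))$.

Suppose that $|t|\le\varepsilon/(2\beta_0)$. By (15), $\pm\operatorname{Im}\theta_\pm\ge0.4\,\varepsilon/\beta_0$, so the points $\theta_\pm$ are not nodes. The residue theorem gives

$$\frac2N\sum_{\text{nodes }|\theta|<R}f(\theta)=\frac{W(t)}{G'(t)}+E_1+E_2,$$

where

$$E_1=\frac1{2\pi i}\oint_{|\theta|=R}f\chi\,d\theta+\frac12\sum_\pm\frac{W(\theta_\pm)}{G'(\theta_\pm)}-\frac{W(t)}{G'(t)},\qquad E_2=-\sum_\pm\frac{(\chi(\theta_\pm)\pm i)\,W(\theta_\pm)}{\pm2i\,G'(\theta_\pm)}.$$

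The main term is $W(t)/G'(t)=(2+Q(t))/y_1$. Both error terms are affine in $Q$. By conjugation symmetry, they are real at real points.

The formula for $E_1$ defines a holomorphic function on all of $\mathcal D$. Its integral term is bounded by

$$C\varepsilon\oint_{|\theta|=R}\frac{|d\theta|}{|\theta-t|^2}=C\varepsilon\,\frac{2\pi R}{R^2-|t|^2}\le C\varepsilon\mu.$$

Since $|(W/G')'|\le C\mu$, estimate (15) bounds the rest of $E_1$ by $C\varepsilon\mu$ as well. Thus $|E_1|\le C\eta^2$ on $\mathcal D$.

The function $E_2$ is holomorphic for $|t|\le\varepsilon/(2\beta_0)$ and $\|y-y^*\|\le r$. By (16), it is bounded there by $C\mathrm e^{-cN\varepsilon}$. Let $\tilde E_2$ be its Taylor polynomial of degree $\mu$ in $t$. Cauchy's estimates give

$$|\tilde E_2|\le C(\mu+1)(2\beta_0r/\varepsilon)^\mu\,\mathrm e^{-cN\varepsilon}\quad\text{on }\mathcal D.$$

We have $N\varepsilon\ge C_0c_0^2\,\mu\log\mu$, while $\log(1/\varepsilon)=O(\log\mu)$ for fixed $c_0$. So $|\tilde E_2|\le\eta^2$ once $C_0$ is large enough. The function $E_Q=E_1+\tilde E_2$ has the required properties. □

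*Proof of Theorem 4.* The function $f_0(y)=\sum_jy_j^2+2/y_1$ has a critical point at $y^*$, with value $3$ and Hessian $\operatorname{diag}(6,2,\dots,2)$.

Suppose that $H$ is holomorphic on $\{\|y-y^*\|\le r\}$ and that $|H|\le\delta$, with $\delta$ small. By Cauchy's estimates and the implicit function theorem, $f_0+H$ has a unique critical point in a fixed smaller ball. This point is within $C\delta$ of $y^*$, so the critical value is

$$3+H(y^*)+O(\delta^2).$$

The critical point and value depend continuously on $H$, and holomorphically on any holomorphic parameter. If $H$ is real at real points, then the critical point is real and has a positive definite Hessian.

Apply this with $H=Q(t)/y_1+E_Q(t,y)$ and $\delta=C\eta$. For $|t|\le r$, the critical value is a holomorphic function, real for real $t$, of the form

$$\psi_Q(t)=3+Q(t)+e_Q(t),\qquad\|e_Q\|_r\le C_1\eta^2.$$

Let $\Pi$ denote Taylor truncation at degree $\mu$. The classical bound on the Lebesgue constants of Fourier series gives $\|\Pi e_Q\|_r\le C_2(\log\mu)\|e_Q\|_r$. If $c_0\le1/(2C_1C_2)$, then $\|\Pi e_Q\|_r\le\eta/2$. Therefore

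$$Q\ \longmapsto\ \frac\eta2\Big(\frac tr\Big)^\mu-\Pi e_Q$$

maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $Q$. For this polynomial,

$$\psi_Q(t)=3+\frac\eta2\Big(\frac tr\Big)^\mu+O(|t|^{\mu+1}).$$

Let $y^0$ be the corresponding critical point at $t=0$. By (13), it is a non-degenerate local minimizer of $\Phi(0,\cdot)$. Also by (13), the local partial minimum of $\Phi$ over $y$ near $y^0$ differs from $\psi_Q(t)$ by $O(|t|^{\mu+1})$. Lemma 2(i) shows that $(0,y^0)$ is a flat minimum of $\Phi$ of order $\mu$. In view of (11), this proves the theorem. □

We can now state the consequence for the methods compared in [10].

**Corollary 1.** *Consider the deblurring model with $\ell=2$, a fixed basis and fixed $\lambda,\rho>0$.*

(i) *For large $N$, the supremum of the orders of its critical points, over all $b\in\mathbb R^{N\times N}$, lies between $c\sqrt N/(\log N)^{3/2}$ and $CN^{12}$.*

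(ii) *For large $N$, there are data $b$, an even number $\mu\ge c\sqrt N/(\log N)^{3/2}$, a local minimizer $x^*$ and a non-empty open set of starting points from which (5) holds for SPA, for exact alternating minimization, and for NAM-AG with every schedule $j_k\ge1$.*

*Proof.* Combine Theorems 1 and 4 with Proposition 1(ii). By Remark 1, a single $q<1$ serves all these methods near $x^*$. □

**Remark 2.** The schedule proposed in [10] is $j_k=s+2^{\lfloor k/r\rfloor}-1$, for fixed positive integers $s$ and $r$. A total budget of $I$ inner iterations then allows $\Theta(\log I)$ outer iterations. On the instances of Theorems 2–4, from the open sets above, the last completed iterate is at distance $\Theta((\log I)^{-1/(\mu-2)})$ from its limit. With any bounded schedule, this distance is $\Theta(I^{-1/(\mu-2)})$.

## 6 Conclusion

For Tikhonov-regularized structured total least squares with $p\le d$, the worst-case Łojasiewicz order is $(\Theta(d/p))^p$. The corresponding rate is attained by NAM regardless of how accurately its sub-problems are solved. Thus the convergence guarantee of [10] for this problem can be supplemented with a polynomial rate, but the exponent must tend to zero as the dimension grows. This remains true for periodic deblurring with six kernel parameters.

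Two gaps remain. When $A_0=0$ and $p\ge2$ is fixed, our bounds are of order $d^{p-1}$ and $d^p$. For deblurring, we have shown that the worst-case order is $N^{\Theta(1)}$, but we have not determined the exponent. The minimizer in Theorem 4 is only shown to be local, its data are synthetic, and we have not estimated $C_0$. The theorem therefore limits worst-case guarantees and makes no claim about the particular test image used in [10].
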